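# Twice the Rank: The Limit of Efficient Low-Rank Recovery with Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinhardt, Charikar and Valiant showed that the best rank-$k$ approximation of a *rank-resilient* dataset can be matched up to a constant factor despite arbitrary outliers, with rank $k$ in exponential time and rank $15k$ in polynomial time. We determine the optimal factor, assuming that sparse noisy linear equations are hard and allowing any constant in the definition of rank-resilience. If a $\delta$ fraction of the points are outliers and the rest are resilient to an $\eta$ fraction of deletions, the factor is exactly $1+\frac{\delta}{\eta(1-\delta)}$. At the level of resilience that guarantees rank $k$ information-theoretically, it equals $2$. The lower bound holds for exactly low-rank data, and shows that the Hardt–Moitra threshold for subspace recovery is optimal at every constant fraction of inliers. The proof uses an isoperimetric inequality to hide a non-expanding set of any constant density, and then converts expansion into resilience.

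## 1 Introduction

If a corrupted dataset determines its low-dimensional structure, how many extra dimensions does it take to find that structure efficiently? Fitting a subspace in the presence of outliers is hard in the worst case. One might hope that the hardness disappears once the good points are spread out enough to make the answer unique and stable.

Consider a game between an adversary, Alice, and an analyst, Bob. Alice hands Bob the columns of a matrix $X\in\mathbb R^{d\times n}$, along with numbers $k$ and $\sigma$. She promises that some set $S$ of at least $(1-\delta)n$ columns has singular value $\sigma_{k+1}(X_S)\le\sigma$. Bob wins if he outputs a matrix $P$ with $\|(I-P)X_S\|_2=O(\sigma)$, and he wants $P$ to have small rank. Steinhardt, Charikar and Valiant (2018), henceforth SCV, proposed the following condition on $S$.

**Definition 1 (Rank-resilience).** The set $S$ is *$(\eta,R)$-rank-resilient* if, for every $T\subseteq S$ with $|T|\ge(1-\eta)|S|$,
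$$\|X_S^\top v\|_2\le R\,\|X_T^\top v\|_2\quad\text{for all }v\in\mathbb R^d.$$
Equivalently, $\operatorname{col}(X_T)=\operatorname{col}(X_S)$ and $\|X_T^\dagger X_S\|_2\le R$.

SCV prove that Bob wins with rank $k$ by exhaustive search when $\eta=\frac{\delta}{1-\delta}$, and with rank $15k$ in polynomial time when $\eta=\delta\le\frac13$. They state the definition with $R=2$. Their proofs work for every $R$, which enters only as a factor in the error.

We show that the right replacement for $15$, for a guarantee that covers every constant $R$, is
$$\Lambda=\Lambda(\delta,\eta)=1+\frac{\delta}{\eta(1-\delta)}.$$
Section 1.1 gives the algorithmic result, Section 1.2 the lower bound, and Section 1.3 the hard instances behind it. Throughout, $\delta,\eta,\epsilon\in(0,1)$.

### 1.1 Efficient Recovery

**Theorem 2.** *There is an algorithm, using at most $n+1$ singular value decompositions, that outputs a projection $P$ of rank at most $(1+\epsilon)\Lambda k$ with the following property. If $S$ is $(\eta,R)$-rank-resilient, $|S|\ge(1-\delta)n$ and $\sigma_{k+1}(X_S)\le\sigma$, then*
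$$\|(I-P)X_S\|_2\le R\sqrt{2\Lambda/\epsilon}\;\sigma .$$

Under the hypothesis of SCV's algorithm, $\Lambda=\frac{2-\delta}{1-\delta}\le 2.5$. Under the hypothesis of their exhaustive search, $\Lambda=2$.

### 1.2 A Matching Lower Bound

We use the sparse learning parity with noise (LPN) assumption over prime fields. Fix an arity $t\ge3$, a prime $q$ and a noise rate $\nu\in(0,1)$. An instance consists of $N^3$ equations
$$c_1z_{v_1}+\dots+c_tz_{v_t}=b$$
in unknowns $z_1,\dots,z_N\in\mathbb F_q$. Each equation independently has a uniform tuple of distinct indices $v_i$ and uniform nonzero coefficients $c_i$. In the *null* case, each $b$ is uniform. In the *planted* case, there is a uniform secret $z^*$, and each $b$ is the value of the left side at $z^*$, independently replaced by a uniform element with probability $\nu$.

**Assumption 3 (Sparse LPN).** There is a $t$ such that, for every $\nu$ and infinitely many primes $q$, no randomized polynomial-time algorithm distinguishes the two cases with advantage $\frac12$ for all large $N$.

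Such assumptions go back to Feige (2002) and Alekhnovich (2003), and are used over general fields in cryptography (Applebaum et al., 2017; Dao et al., 2023). Known polynomial-time algorithms need about $N^{t/2}$ equations, in line with sum-of-squares lower bounds (Kothari et al., 2017), so any $t\ge7$ is expected to work.

Our main result is the following.

**Theorem 4.** *Under Assumption 3, for all $\delta,\eta,\epsilon$ there is a constant $R$ for which no polynomial-time algorithm solves the following task with probability $\frac23$. Given $k$ and a rational matrix $X$ with an $(\eta,R)$-rank-resilient set $S$ such that $|S|\ge(1-\delta)n$ and $\operatorname{rank}X_S\le k$, output $P$ with*
$$\operatorname{rank}P\le(\Lambda-\epsilon)k\qquad\text{and}\qquad(I-P)X_S=0.$$

Since $\sigma_{k+1}(X_S)=0$ here, the theorem rules out every finite approximation factor. In particular, for $\eta=\frac\delta{1-\delta}$ and arbitrarily small $\delta$, rank $k$ is possible but rank $1.99k$ is intractable.

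The constant $R$ is independent of $n$, $d$ and $k$, but it is large. It must grow as $\epsilon\to0$, because for fixed $R$ one can do slightly better than $\Lambda$ (see Section 2). Theorem 4 says nothing about the specific value $R=2$, for which the optimal factor remains open.

### 1.3 Hiding a Resilient Subspace

Theorem 4 follows from an unconditional reduction.

**Theorem 5.** *For all $t\ge3$ and $\alpha,\epsilon\in(0,1)$ there is a $\nu>0$ such that the following holds for every sufficiently large prime $q$. There are a constant $R$ and a randomized polynomial-time map from sparse LPN instances to matrices $X\in\mathbb Q^{d\times n}$ of rank $d=\Theta(n)$ such that, with probability $1-o(1)$:*

- *In the planted case, there is a $(1-\epsilon,R)$-rank-resilient set $S$ with $\big||S|/n-\alpha\big|\le\epsilon$ and $\operatorname{rank}X_S\le(\alpha+\epsilon)d$.*
- *In the null case, the set of all $n$ columns is $(1-\epsilon,R)$-rank-resilient. In particular, any $\epsilon n$ columns span $\mathbb R^d$.*

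The planted set is extremely resilient: any $\epsilon$ fraction of it determines its second moment matrix up to a constant factor.

**Applications.** Hardt and Moitra (2013) efficiently recover a $k$-dimensional subspace, under a general position condition, when it contains more than a $k/d$ fraction of the points. Theorem 5 shows that this threshold is optimal at every constant ratio $k/d$. It also shows that rank-resilience does not permit efficient multiplicative estimation of second moments. Both statements appear in Section 5.

### 1.4 Summary, Technical Highlights, and Roadmap

The rows of our matrix $X$ span the kernel of a random matrix with a carefully chosen pattern of zeros. Any set $U$ of coordinates that meets fewer than $|U|$ rows supports a kernel vector. We therefore want the outliers to meet few rows, while subsets of the inliers meet many rows that involve only inliers.

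Two steps may be of independent interest. First, noisy equations naturally hide a set of tiny density. We raise the density to any constant, so that the hidden set has expansion $O(\kappa)$ while sets in its complement have expansion of order $\sqrt\kappa$. This is what makes the threshold sharp. Second, counting rows only controls ranks, whereas resilience is a statement about norms. We pass from one to the other with no dimension-dependent loss.

Section 2 proves Theorem 2. Section 3 builds the pattern of zeros, and Section 4 proves Theorem 5. Section 5 derives Theorem 4 and the applications. Two routine lemmas are proved in the appendices.

### 1.5 Related Work

Khachiyan (1995) proved NP-hardness of finding a hyperplane through many points. The results closest to ours assume the Small Set Expansion (SSE) hypothesis. Hardt and Moitra (2013) show that their threshold is tight when the inlier fraction is sufficiently small. Bhaskara and Kumar (2018) rule out any constant rank blow-up for algorithms that discard only slightly more points than there are outliers. Neither result provides resilient inliers, and Theorem 2 shows that resilience changes the answer.

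Hopkins and Li (2019) give SSE-based evidence that resilience does not suffice for efficient optimal *mean* estimation. The conjectured hardness of finding a planted sparse vector (see Mao and Wein, 2021) concerns Gaussian inliers, but only separates rank $k$ from $k+1$. On the algorithmic side, Raghavendra and Yau (2020) and Bakshi and Kothari (2021) recover subspaces below the Hardt–Moitra threshold when the inliers have sum-of-squares certificates of anti-concentration. Our result shows that being well spread, without a certificate, is not enough.

We borrow several ideas. The incidence structure in Section 3.1 is standard in reductions to densest subgraph (Feige, 2002; Bhaskara et al., 2012). Enlarging a hidden set by passing to noisy unordered tuples follows Raghavendra, Steurer and Tulsiani (2012); see also Manurangsi (2017). Lemma 8 is a variant of inequalities of Margulis (1974) and Talagrand (1993), with a stopping-time proof in the spirit of Eldan and Gross (2022). Section 4.2 adapts constructions of Euclidean sections from expander codes (Guruswami, Lee and Wigderson, 2008) and tensor products (Indyk and Szarek, 2010). The algorithm uses the filtering principle of Diakonikolas et al. (2016) and SCV.

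## 2 Efficient Recovery: Filtering by Leverage Scores

Let $k'=\lfloor(1+\epsilon)\Lambda k\rfloor+1$. Give each point a budget of $1$, and set $\mathcal A=[n]$.

1. If $\sigma_{k'}(X_{\mathcal A})\le\sqrt{2\Lambda/\epsilon}\,\sigma$, output the projection onto the top $k'-1$ left singular vectors of $X_{\mathcal A}$ (all of them if there are fewer).
2. Otherwise, let the columns of $V$ be the top $k'$ right singular vectors. For $i\in\mathcal A$, let $\tau_i$ be the squared norm of row $i$ of $V$.
3. Decrease each budget at rate $\tau_i$ until one reaches zero. Remove the points with zero budget from $\mathcal A$ and return to step 1.

**Proof of Theorem 2.** In step 2 we have $\sum_i\tau_i=k'$. Also $V=X_{\mathcal A}^\top B$ for a matrix $B$ of norm $1/\sigma_{k'}(X_{\mathcal A})$. The rows of $V$ indexed by $S\cap\mathcal A$ therefore form a matrix whose singular values are at most $1$, and whose $(k+1)$st singular value is at most $\sigma/\sigma_{k'}(X_{\mathcal A})$. Hence
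$$\frac1{k'}\sum_{i\in S\cap\mathcal A}\tau_i\le\frac{k}{k'}+\frac{\epsilon}{2\Lambda}\le\frac1\Lambda\Big(\frac1{1+\epsilon}+\frac\epsilon2\Big)\le\frac1\Lambda .$$
So $S$ spends at most $\frac1{\Lambda-1}$ times as much as the outliers, whose total budget is at most $\delta n$. Thus at most $\frac{\delta n}{\Lambda-1}\le\eta|S|$ points of $S$ are ever removed. At termination, resilience gives
$$\|(I-P)X_S\|_2\le R\|(I-P)X_{S\cap\mathcal A}\|_2\le R\,\sigma_{k'}(X_{\mathcal A}).\qquad\blacksquare$$

To see why $R$ must grow in Theorem 4, let $h=\lfloor\eta|S|\rfloor$ and let $X_S^\top v$ be a unit vector. Outside its $h$ largest entries it has squared norm at least $R^{-2}$, and each such entry has square at most $1/h$. Deleting up to $h/(2R^2)$ more entries leaves at least $R^{-2}/2$. So a large $(\eta,R)$-rank-resilient set is $\big(\eta(1+\frac1{3R^2}),\sqrt2R\big)$-rank-resilient, and Theorem 2 applies with a smaller $\Lambda$.

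## 3 From Equations to Expansion: Hiding a Set of Constant Density

Fix $t,\alpha,\epsilon$ as in Theorem 5, and let $C_\alpha=\log(1/\alpha)+3$. Choose $\kappa>0$ sufficiently small in terms of $\alpha$ and $\epsilon$. Then set
$$\nu=\frac{\kappa}{24\,tC_\alpha},\qquad K=\frac t\kappa,$$
take any prime $q\ge6K(1+K)^{t-1}$, and put
$$Q=q^{t-1},\qquad r=\lceil Q\log(1/\alpha)\rceil,\qquad j=\lceil\kappa Q\rceil,\qquad j'=\lceil\kappa q\rceil .$$
Note that $r+j\le C_\alpha Q$ and $q\ge1/\kappa$. A *constant* may depend on all these parameters but not on $N$, which we take to be large.

### 3.1 Views and Literals

A *view* is an equation together with an assignment to its $t$ unknowns that satisfies it. The set $L$ of views has size $N^3Q$. A *literal* is an element of $W=[t]\times[N]\times\mathbb F_q$. A view that assigns $a_i$ to $z_{v_i}$ contains the $t$ literals $(i,v_i,a_i)$. The *star* $L_w$ consists of the views containing $w$. Its expected size is $\Delta=N^2q^{t-2}$, and $|L|=qN\Delta$.

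In the planted case, a literal $(i,v,a)$ is *true* if $a=z_v^*$, and a view is true if all its literals are. In the null case, nothing is true. Let $W_0$ and $L_0$ be the sets of false literals and false views. At most a $1/q$ fraction of literals and a $1/Q$ fraction of views are true. The key property is that $L_w\subseteq L_0$ whenever $w$ is false.

**Lemma 6.** *In both cases, the following hold with probability $1-o(1)$.*

*(a) Every star has size between $\Delta/2$ and $2\Delta$. In the planted case, at least a $(1-2\nu)/Q$ fraction of views are true.*

*(b) For all $w\in W_0$ and $B\subseteq W_0$, writing $|B|=\beta N$, the number of views in $L_w$ whose other literals are each true or in $B$ is at most*
$$\frac\Delta Q\Big(2\nu+3\big((1+\beta)^{t-1}-1\big)\Big).$$

The proof is in Appendix A. From now on we fix an instance satisfying Lemma 6. Everything below applies to both cases unless we say otherwise.

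For $\theta\in(0,1)$, say that $w$ *sees* a set $Z\subseteq L_0$ if $|Z\cap L_w|\ge\theta|L_w|$.

**Lemma 7.** *Let $Z\subseteq L_0$ have density $p$. With probability at least $\frac12\min(1,Qp)-tQ\theta$, one of $j'$ independent uniform false literals sees $Z$.*

**Proof.** Let $B$ be the set of false literals that see $Z$, with $|B|=\beta N$. The probability in question is at least
$$1-\Big(1-\frac\beta{tq}\Big)^{j'}\ge1-e^{-\beta/K}\ge\tfrac12\min(1,\beta/K),$$
so we may assume $\beta\le K$. At most $\theta\sum_w|L_w|=\theta t|L|$ views of $Z$ contain a false literal outside $B$. Every other view of $Z$ is counted by Lemma 6(b) for some $w\in B$. Hence
$$|Z|\le\theta t|L|+\beta N\cdot\frac{3\Delta}{Q}(1+K)^{t-1}.$$
Dividing by $|L_0|\ge|L|/2$ and using the choice of $q$ gives $Qp\le2tQ\theta+\beta/K$, which proves the claim. $\blacksquare$

### 3.2 An Isoperimetric Inequality

Let $F$ be a $\{0,1\}$-valued function on finite sequences from $L_0$. Assume that $F$ is invariant under permutations and does not decrease when an entry is appended. Let $Y_1,\dots,Y_\ell,e$ be independent and uniform in $L_0$. Write $y=(Y_1,\dots,Y_{\ell-1})$ and
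$$p(y)=\mathbb P_e[F(y,e)>F(y)].$$

**Lemma 8.** *For every $\xi>0$,*
$$\operatorname{Var}F(Y_1,\dots,Y_\ell)\le\frac{\mathbb P[p>1/Q]}{\xi}+2\ell\xi\,\mathbb E[p]+2\ell\,\mathbb E\big[p\,\mathbf 1_{p\le1/Q}\big].$$

**Proof.** Let $\mathcal F_i$ be generated by $Y_1,\dots,Y_i$, let $M_i=\mathbb E[F(Y_1,\dots,Y_\ell)\mid\mathcal F_i]$, and let $\mathcal B$ be the event $p(y)>1/Q$. Let $\tau$ be the first $i\in\{0,\dots,\ell-1\}$ with $\mathbb P[\mathcal B\mid\mathcal F_i]>\xi$, or $\tau=\ell$ if there is none. By orthogonality of martingale increments, the variance equals
$$\mathbb E(M_\ell-M_\tau)^2+\sum_{i=0}^{\ell-1}\mathbb E\big[\mathbf 1_{i<\tau}\operatorname{Var}(M_{i+1}\mid\mathcal F_i)\big].$$
The first term is at most $\mathbb P[\tau<\ell]\le\mathbb P[\mathcal B]/\xi$, by Doob's inequality.

Given $\mathcal F_i$, symmetry shows that $M_{i+1}$ is distributed as $\mathbb E[F(y,e)\mid\mathcal F_i,e]$. Subtracting the constant $\mathbb E[F(y)\mid\mathcal F_i]$ leaves $h_1(e)+h_2(e)$, where
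$$h_1(e)=\mathbb E\big[(F(y,e)-F(y))\mathbf 1_{\mathcal B}\mid\mathcal F_i,e\big]$$
and $h_2$ is defined likewise with $\mathcal B^c$. We have $0\le h_2\le1$, and $0\le h_1\le\xi$ when $i<\tau$. On that event,
$$\operatorname{Var}(M_{i+1}\mid\mathcal F_i)\le2\,\mathbb E_e[h_1^2+h_2^2]\le2\xi\,\mathbb E[p\mid\mathcal F_i]+2\,\mathbb E[p\mathbf 1_{\mathcal B^c}\mid\mathcal F_i].$$
Take expectations and sum over $i$. $\blacksquare$

### 3.3 Tests on Tuples

Our data points will be indexed by $r$-tuples of views, with the inliers corresponding to $L_0^r$. A *test* is a sequence
$$h=(y_1,\dots,y_{r+j};\,w_1,\dots,w_{j'})\in L^{r+j}\times W^{j'}.$$
Its *anchor* is $(y_1,\dots,y_r)$. It defines a distribution $\pi_h$ on $L^r$ as follows. Pick a uniform $i\in[j']$ and a uniform $e\in L_{w_i}$. Then output the entries of $(y_1,\dots,y_{r+j},e)$ at a uniform ordered list of $r$ distinct positions. Each list has probability at least $\theta_0=(r+j+1)^{-r}$.

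A test is *clean* if the views $y_i$ and the literals $w_i$ are all false. In that case $\pi_h$ is supported on $L_0^r$. Among the tests with a given anchor in $L_0^r$, the fraction that are clean is at least
$$1-j/Q-j'/q\ge1-4\kappa.\tag{1}$$
So tests rarely leave $L_0^r$. Inside it, they expand at the much higher rate $\sqrt\kappa$.

**Proposition 9.** *For every $\zeta>0$ there is a constant $\theta_1>0$ such that, for every $U\subseteq L_0^r$ of density $s$, the fraction of clean tests with $\pi_h(U)\ge\theta_1$ is at least*
$$s+\frac{\sqrt\kappa}{7C_\alpha}\,s(1-s)-\zeta .$$

**Proof.** We may assume $\zeta<1$. Take $\theta=\zeta/(tQ)$ and $\theta_1=\theta\theta_0/j'$, and let $H$ be the fraction in question. Let $F$ equal $1$ on a sequence if its entries at some $r$ distinct positions, in some order, form a tuple in $U$. Let $m_\ell$ be the mean of $F$ on $L_0^\ell$. Then
$$s\le m_r\le\dots\le m_{r+j}\le H .$$
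So some $\ell\in\{r+1,\dots,r+j\}$ satisfies, in the notation of Lemma 8,
$$\mathbb E[p]=m_\ell-m_{\ell-1}\le\frac{H-s}{\kappa Q}.$$

Let $y$ be the first $\ell-1$ views of a uniform clean test. We have $\pi_h(U)\ge\theta_1$ if $F(y)=1$. We also have it if $F(y)=0$ and some $w_i$ sees $\{e\in L_0:F(y,e)=1\}$, a set of density $p(y)$. Put $J=\mathbb E\min(1,Qp)$. Lemma 7 gives $H\ge m_{\ell-1}+J/2-\zeta$, and so $J\le2(H-s+\zeta)$.

Now apply Lemma 8 with $\xi=\sqrt\kappa$, using $\ell\le C_\alpha Q$:
$$m_\ell(1-m_\ell)\le\frac J{\sqrt\kappa}+\frac{2C_\alpha(H-s)}{\sqrt\kappa}+2C_\alpha J\le\frac{2+6C_\alpha}{\sqrt\kappa}(H-s+\zeta).$$
The result follows, since $s(1-s)\le m_\ell(1-m_\ell)+(H-s)$ and $C_\alpha\ge3$. $\blacksquare$

## 4 From Expansion to Resilience

### 4.1 The Construction

Let $\rho=\kappa^{3/4}$ and $\lambda=\kappa/(2rt)$. Each anchor has $D_0=|L|^j|W|^{j'}$ tests. Put $D=\lceil D_0/(1-\rho)\rceil$, and index the data points by $L^r\times[D]$. Thus $n=|L|^rD$, which is polynomial in $N$. Let $S=L_0^r\times[D]$. In the null case, $S$ contains every point.

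Form a matrix $A$ with $n$ columns and independent centered Gaussian entries. It has two kinds of rows.

- **Test rows.** Each test $h$ has one row, with variance $\pi_h(y)/D$ in column $(y,a)$.
- **Star rows.** Choose $i\in[r]$, values for all the entries of $y$ except $y_i$, and a literal $w$. These define a *group* $\Gamma$, consisting of the columns $(y,a)$ with the chosen values and with $y_i\in L_w$. Each group has $\lceil\lambda|\Gamma|\rceil$ rows, with variance $1/|\Gamma|$ on $\Gamma$ and zero elsewhere.

Round the entries to the nearest multiples of $2^{-n}$, and let $E$ be the kernel of the rounded matrix. Output a matrix $X$ whose rows are a basis of $E$.

The construction does not use $z^*$. It runs in polynomial time, with the rounded Gaussians sampled to negligible statistical error. If some star violates Lemma 6(a), we output the identity matrix instead.

There are at most $(1-\rho)n$ test rows. Each column lies in $rt$ groups, so there are at most $2\lambda rtn=\kappa n$ star rows. Hence
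$$d=\dim E\ge(\rho-\kappa)n.\tag{2}$$
By (1), the number $m$ of clean tests satisfies
$$(1-\rho-5\kappa)|S|\le m\le|S|.\tag{3}$$
Rounding preserves zeros and changes any submatrix by at most $n2^{-n}$ in operator norm.

The vectors $X^\top v$ are exactly the elements of $E$. We must therefore show that $f_S$ is well spread for every $f\in E$, using only rows supported on $S$. We will use the following bound for independent $Z_h\sim\mathcal N(0,s_h^2)$, which is Markov's inequality applied to $\exp(-\frac12\sum_hZ_h^2)$:
$$\mathbb P\Big[\sum_hZ_h^2\le b\Big]\le e^{b/2}\prod_h(1+s_h^2)^{-1/2}.\tag{4}$$

### 4.2 Ruling Out Spikes

The star rows force a small constant fraction of the entries of $f_S$ to be large. Within one group this is a standard fact in the style of Kashin (1977), proved in Appendix B.

**Lemma 10.** *For $\lambda\in(0,1)$ there is a $C$ with the following property. Let $G$ be a $\lceil\lambda n'\rceil\times n'$ matrix of independent $\mathcal N(0,1/n')$ entries. With probability $1-2e^{-n'/2}$,*
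$$\|f\|_2\le C\big(\|Gf\|_2+\|f_T\|_2\big)\quad\text{for all }f\text{ and all }|T|\ge(1-\lambda/2)n'.$$

**Proposition 11.** *There is a constant $c_0>0$ such that, with probability $1-o(1)$, every $f\in E$ has at least $c_0|S|$ entries in $S$ of magnitude at least $c_0\|f_S\|_2/\sqrt{|S|}$.*

**Proof.** Below, $C$ denotes constants that may change from line to line. There are polynomially many groups, each of size $\Omega(N^2)$, so Lemma 10 holds for all of them with probability $1-o(1)$. After absorbing the rounding error, every $f\in E$ satisfies
$$\|f_\Gamma\|_2\le C\|f_T\|_2\quad\text{whenever }T\subseteq\Gamma,\ |T|\ge(1-\lambda/2)|\Gamma|.\tag{5}$$

**One line.** Fix all the entries of $y\in L_0^r$ except one. Let $g$ be the resulting restriction of $f$ to $L_0\times[D]$. For false $w$, let $g_w$ be its restriction to the group $L_w\times[D]$. Applying (5) after deleting the entries above $2/\lambda$ times the mean magnitude gives
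$$\|g_w\|_2\le C\|g_w\|_1/\sqrt{\Delta D}.$$

Choose a constant $\beta>0$ with $3((1+\beta)^{t-1}-1)\le\nu$. Let $B$ consist of the $\lfloor\beta N\rfloor$ false literals with the largest $\|g_w\|_2$. For $w\in W_0\setminus B$,
$$\|g_w\|_2\le\frac1{|B|}\sum_{w'\in W_0}\|g_{w'}\|_2\le\frac{C\|g\|_1}{N\sqrt{\Delta D}}.\tag{6}$$

Let $L'$ be the set of views that contain a literal in $W_0\setminus B$. By Lemma 6 and the choice of $\nu$, every false $w$ has
$$|L_w\setminus L'|\le3\nu\Delta/Q\le\lambda\Delta/4\le\lambda|L_w|/2.$$
So (5) bounds each $g_w$ by its restriction to $L'$. Each view has $t$ literals, so summing and using (6) yields
$$\|g\|_2^2\le\sum_{w\in W_0}\|g_w\|_2^2\le C\|g_{L'\times[D]}\|_2^2\le C\sum_{w\in W_0\setminus B}\|g_w\|_2^2\le\frac{C\|g\|_1^2}{N\Delta D}.$$
Write $\mathsf L_1,\mathsf L_2$ for norms under uniform probability measures. Since $|L_0|\le qN\Delta$, we have shown that $\|g\|_{\mathsf L_2}\le C_1\|g\|_{\mathsf L_1}$ for a constant $C_1\ge1$.

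**All of $S$.** Let $\phi_i$ be the average of $|f_S|$ over $y_1,\dots,y_i$ and $a$. The bound for one line gives $\|f_S\|_{\mathsf L_2}\le C_1\|\phi_1\|_{\mathsf L_2}$. For $i\ge2$ and fixed $y_{i+1},\dots,y_r$, the triangle inequality gives
$$\|\phi_{i-1}\|_{\mathsf L_2(y_i)}\le\mathbb E_{y_1,\dots,y_{i-1}}\|f\|_{\mathsf L_2(y_i,a)}\le C_1\phi_i .$$
Therefore $\|f_S\|_{\mathsf L_2}\le C_1^r\|f_S\|_{\mathsf L_1}$. The Paley–Zygmund inequality completes the proof with $c_0=C_1^{-2r}/4$. $\blacksquare$

### 4.3 Spreading to Almost Every Coordinate

The test rows raise the fraction of large entries from $c_0$ to nearly $1$. This follows from a general lemma.

**Lemma 12.** *For all $c_0,\gamma,\theta\in(0,1)$ there is an $M$ with the following property. Let $\mu_1,\dots,\mu_m$ be distributions on $[n']$, with $m\le n'$. Suppose that every set $U$ with $c_0n'\le|U|\le(1-\epsilon/2)n'$ has $\mu_h(U)\ge\theta$ for at least $|U|+\gamma n'$ indices $h$. Let $G$ have independent entries $G_{hi}\sim\mathcal N(0,\mu_h(i))$. Then, with probability $1-2e^{-n'}$, no vector $f$ satisfies all of:*

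1. *$\|f\|_2=M\sqrt{n'}$ and $\|Gf\|_2\le\sqrt{n'}$;*
2. *at least $c_0n'$ entries have magnitude at least $c_0M$;*
3. *at least $\epsilon n'/2$ entries have magnitude less than $1$.*

**Proof.** For a sign vector $x$, the vector $Gx$ is standard Gaussian, so $\mathbb P[\|Gx\|_2>3\sqrt{n'}]\le e^{-2n'}$. By a union bound and convexity, with probability $1-e^{-n'}$ we have $\|Gx\|_2\le3\sqrt{n'}$ on all of $[-1,1]^{n'}$.

Let $M'=c_0M/2$, with $M$ large enough that $M'\ge1$. Suppose that $f$ satisfies 1–3, and round it toward zero to an integer vector $g$. Then $\|Gg\|_2\le4\sqrt{n'}$. Moreover $g$ lies in the set $\mathcal G$ of integer vectors with $\|g\|_1\le Mn'$, at least $\epsilon n'/2$ zeros, and at least $c_0n'$ entries of magnitude at least $M'$. We take a union bound over $\mathcal G$.

Fix $g\in\mathcal G$ and let $s_h^2=\sum_i\mu_h(i)g_i^2$. For $1\le u\le M'$, the hypothesis applies to $U_u=\{i:|g_i|\ge u\}$. So at least $|U_u|+\gamma n'$ rows have $s_h\ge u\sqrt\theta$. Integrating against $du/u$ over $[1,M']$ and exponentiating,
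$$\prod_h\max\big(1,s_h/\sqrt\theta\big)\ge(M')^{\gamma n'}\prod_i\psi(g_i),\qquad\psi(x)=\min\big(M',\max(1,|x|)\big).$$
By (4),
$$\mathbb P\big[\|Gg\|_2\le4\sqrt{n'}\big]\le\big(e^8\theta^{-1/2}(M')^{-\gamma}\big)^{n'}\prod_i\psi(g_i)^{-1}.$$
Finally, since $\|g\|_1\le Mn'$,
$$\sum_{g\in\mathcal G}\prod_i\psi(g_i)^{-1}\le\Big(e\sum_{x\in\mathbb Z}\frac{e^{-|x|/M}}{\psi(x)}\Big)^{n'}\le\Big(e\big(3+2\log M'+4/c_0\big)\Big)^{n'}.$$
The power $(M')^{\gamma}$ outgrows the logarithm, so the total probability is at most $e^{-n'}$ for large $M$. $\blacksquare$

### 4.4 Proof of Theorem 5

**Resilience.** We apply Lemma 12 to the clean test rows, with $n'=|S|$ and $\mu_h(y,a)=\pi_h(y)/D$. Take $c_0$ from Proposition 11 and let $\zeta=\rho c_0/6$.

Let $U\subseteq S$ have density $s\in[c_0,1-\epsilon/2]$. The tuples $y$ with at least $\zeta D$ copies in $U$ have density at least $s-\zeta$ in $L_0^r$. The bound in Proposition 9 is increasing and $2$-Lipschitz in the density. So by (3), the number of clean tests with $\mu_h(U)\ge\zeta\theta_1$ is at least
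$$\Big[(1-\rho-5\kappa)\Big(1+\frac{\epsilon\sqrt\kappa}{14C_\alpha}\Big)s-3\zeta\Big]|S|\ \ge\ \big[(1+\rho)s-3\zeta\big]|S|\ \ge\ |U|+\frac{\rho c_0}2|S|.$$
The first inequality holds for small $\kappa$ because $\rho=\kappa^{3/4}=o(\sqrt\kappa)$. Thus Lemma 12 applies and provides a constant $M$.

Now take $f\in E$ with $f_S\neq0$, scaled so that $\|f_S\|_2=M\sqrt{|S|}$. The rounded clean rows are supported on $S$ and so annihilate $f_S$, which gives condition 1. Proposition 11 gives condition 2. Hence condition 3 fails. Every $T\subseteq S$ with $|T|\ge\epsilon|S|$ then has $\|f_T\|_2^2\ge\epsilon|S|/2$. So $S$ is $(1-\epsilon,R)$-rank-resilient with $R=M\sqrt{2/\epsilon}$. This completes the null case.

**Size and rank in the planted case.** By Lemma 6(a) and the choice of $r$,
$$|S|/n=(|L_0|/|L|)^r=\alpha+O_\alpha(\nu+1/Q)=\alpha+O_\alpha(\kappa).$$

The rounded clean rows are linearly independent with probability $1-o(1)$. Indeed, since $D_0\le D$, we can assign each clean test its own column $(y,a)$, where $y$ is its anchor. Consider the resulting square submatrix, with the assigned entries on the diagonal. Given the other entries, its determinant is a nonzero multilinear polynomial in the diagonal entries. Each of these takes any fixed value with probability at most $2^{-n}\sqrt{D/\theta_0}$. By the Schwartz–Zippel argument, the determinant vanishes with probability at most $n2^{-n}\sqrt{D/\theta_0}$.

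These $m$ rows annihilate every $f_S$ with $f\in E$, so $\operatorname{rank}X_S\le|S|-m$. By (2) and (3),
$$\frac{\operatorname{rank}X_S}{d}\le\frac{\rho+5\kappa}{\rho-\kappa}\cdot\frac{|S|}n=\alpha+O_\alpha(\kappa^{1/4}).$$
Both error terms are at most $\epsilon$ for small $\kappa$. $\blacksquare$

## 5 Applications

### 5.1 Low-Rank Recovery

**Proof of Theorem 4.** Since $\eta<1$, we have $1/\Lambda<1-\delta$. Choose $\alpha\in(1/\Lambda,1-\delta)$ with $(\Lambda-\epsilon)\alpha<1$. Apply Theorem 5 with this $\alpha$ and a small accuracy $\epsilon'$, taking $t$ and then $q$ from Assumption 3. Append zero columns until there are $\bar n=\lceil(1-\alpha+\epsilon')n/\delta\rceil\ge n$ points. Set $k=\lfloor(\alpha+\epsilon')d\rfloor$.

In the planted case, let $\bar S$ consist of $S$ and the appended columns. Then $|\bar S|\ge(1-\delta)\bar n$ and $\operatorname{rank}X_{\bar S}\le k$. Also
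$$\eta|\bar S|\le\Big(\frac{1-\alpha}{\Lambda-1}+O_\delta(\epsilon')\Big)n\le(1-\epsilon')|S|$$
for small $\epsilon'$, because $\alpha\Lambda>1$ means $\frac{1-\alpha}{\Lambda-1}<\alpha$. So $\bar S$ is $(\eta,R)$-rank-resilient. For small $\epsilon'$ we also have $(\Lambda-\epsilon)k<d$ and $|S|\ge\epsilon'n$.

Run the supposed algorithm for its allotted time. Accept if $\operatorname{rank}P<d$ and $P$ fixes at least $\epsilon'n$ of the original columns. In the planted case we accept with probability at least $\frac23-o(1)$. In the null case any $\epsilon'n$ original columns span $\mathbb R^d$ with probability $1-o(1)$, so we accept with probability $o(1)$. This contradicts Assumption 3. $\blacksquare$

### 5.2 Subspace Recovery

**Corollary 13.** *Fix $0<\alpha<\beta<1$ and $\epsilon>0$. Suppose that at least $\alpha n$ of $n$ given points lie in a subspace of $\mathbb R^d$ of dimension at most $\beta d$. Under Assumption 3, no polynomial-time algorithm can find a proper subspace containing even $\epsilon n$ of the points.*

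**Proof.** Apply Theorem 5 with inlier fraction $\frac{\alpha+\beta}2$ and accuracy $\min(\epsilon,\frac{\beta-\alpha}2)$. With high probability, the planted case satisfies the promise and the null case has no such subspace. $\blacksquare$

### 5.3 Second Moment Estimation

**Corollary 14.** *Let $\frac\delta{1-\delta}\le\eta<1$, and suppose that $X$ has an $(\eta,R)$-rank-resilient set $S$ of size at least $(1-\delta)n$. Exhaustive search finds $\hat\Sigma$ with*
$$C^{-1}X_SX_S^\top\preceq\hat\Sigma\preceq C\,X_SX_S^\top$$
*for $C=R^2$. Under Assumption 3, if $R$ is a large enough constant, no polynomial-time algorithm achieves any finite $C$.*

**Proof.** Take any $(\eta,R)$-rank-resilient $S'$ of size at least $(1-\delta)n$, and output $X_{S'}X_{S'}^\top$. The intersection $S\cap S'$ omits at most $\delta n$ points from either set, so Definition 1 gives both inequalities. For the lower bound, any valid $\hat\Sigma$ has the same column space as $X_S$. Projecting onto it would solve the task in Theorem 4 with $\epsilon<\Lambda-1$. $\blacksquare$

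## Appendix A. Proof of Lemma 6

Each equation with $v_i=v$ contributes exactly $q^{t-2}$ views to the star of $(i,v,a)$. In the planted case, each uncorrupted equation has one true view. Part (a) follows from Chernoff bounds.

For (b), fix $z^*$, a false literal $w=(i,v,a)$ and a set $B$. Consider one equation, and condition on $v_i=v$, which has probability $1/N$. Let $n_l(u)$ be the number of literals of the form $(l,u,\cdot)$ in $B$, so that $\sum_un_l(u)\le\beta N$.

Consider assignments to the other positions that use only true literals and literals in $B$, with at least one in $B$. There are at most $\prod_{l\ne i}(1+n_l(v_l))-1$ of them. The law of the indices $v_l$ has density at most $1+o(1)$ with respect to independent uniform indices. So the expected number of these assignments is at most $(1+o(1))((1+\beta)^{t-1}-1)$.

Together with $w$, each of them satisfies the equation with probability at most $\frac1{q-1}$. In the null case this holds because $b$ is uniform. In the planted case it holds because $c_i(a-z_v^*)$ is uniform and nonzero, independently of the other coefficients and of the noise $b-\sum_lc_lz^*_{v_l}$. In the planted case there is also the assignment whose other literals are all true, which satisfies the equation with probability $\nu/q$.

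Since $N^2/q=\Delta/Q$, the count in (b) has mean at most $\frac\Delta Q\big(\nu+3((1+\beta)^{t-1}-1)\big)$. It is a sum of independent terms in $[0,Q]$ with total variance $O(N^2)$. By Bernstein's inequality, it exceeds its mean by $\nu\Delta/Q$ with probability $e^{-\Omega(N^2)}$. There are only $2^{O(N)}$ pairs $(w,B)$. $\blacksquare$

## Appendix B. Proof of Lemma 10

The standard bound on Gaussian matrices gives $\|G\|_2\le3$ with probability $1-e^{-n'/2}$. Let $\tau\le\frac14$. The unit vectors with at most $\lambda n'/2$ nonzero entries have a $\tau$-net of size at most $2^{n'}(3/\tau)^{\lambda n'/2}$. By (4), a fixed unit vector $u$ has
$$\mathbb P[\|Gu\|_2\le4\tau]\le e^{n'/2}(4\tau)^{\lambda n'}.$$
For small $\tau=\tau(\lambda)$, the union bound over the net is at most $e^{-n'}$. Outside these events, every such sparse unit vector has $\|Gu\|_2\ge\tau$. Therefore
$$\tau\|f_{T^c}\|_2\le\|Gf_{T^c}\|_2\le\|Gf\|_2+3\|f_T\|_2,$$
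which gives the claim with $C=1+3/\tau$. $\blacksquare$
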